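# A Short Proof of the Error Estimate for Physics-Informed Tailored Finite Point Operator Networks, with the Sharp Mesh Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator networks for interface problems can be trained without labeled data if they predict the coefficients of local solutions and are penalized for mismatches between cells. For this method, PI-TFPONet, Du et al. (2024) state that the error is at most a second-order term plus a mesh-independent multiple of the square root of the loss. Their proof superposes one auxiliary problem per cell and relies on outside stability results. In this paper, we replace that argument with one explicit subtraction and one integration by parts. We also show that the statement needs correction. In one dimension it holds as published at minimizers of the loss. For arbitrary network parameters it is false, and we prove it with a factor $\sqrt M$ on the loss term, where $M$ is the number of cells. This order is optimal on every mesh. The same idea gives a corrected estimate for singularly perturbed problems. In two dimensions, the published estimate fails even at zero loss.

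## Introduction

Neural operators such as DeepONet (Lu et al. 2021) approximate the solution map of a parametric differential equation. Elliptic interface problems are difficult for them, because the solution and its flux jump inside the domain. The physics-informed tailored finite point operator network (PI-TFPONet) of Du et al. (2024) addresses this with the local bases of Huang (2009). Its output solves an approximate equation exactly in each cell, so the loss measures only continuity, boundary and jump residuals.

The method is justified if small residuals imply a small error. The main result of Du et al. (2024, Theorem 1) asserts that the error $e=u_\theta-u$ satisfies, in the piecewise $H^2$ norm,

$$
\|e\|^*_{2,\Omega}\le Ch^2D+C\sqrt{\mathcal L_0(\theta)},\qquad D=\|f\|_{0,\Omega}+\|g_D\|_{\infty,\Gamma}+\|g_N\|_{\infty,\Gamma}. \tag{1}
$$

Here $\mathcal L_0=\mathcal L_C+\mathcal L_B+\mathcal L_J$ is the sum of the squared residuals, and $C$ is independent of the mesh size $h$ and of the data.

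Their proof is written in one dimension. It splits a function on $M$ cells into the solutions of $M$ boundary value problems, which are estimated using Lemma 2.1 of Huang (2009) and elliptic regularity. The last step adds the squared estimates. Since the summands are not orthogonal, this step omits a factor $M$.

### Contributions

We remove all the jumps at once with a piecewise linear function, which leaves the cellwise second derivative unchanged. The results are as follows.

- We give a short, self-contained proof of the one-dimensional error estimate. It uses no auxiliary boundary value problem, no regularity theorem and no condition on the ratios of cell lengths.
- We obtain (1) exactly as published at minimizers of the loss. We do not prove (1) for arbitrary $\theta$ or in two dimensions, because both assertions are false. We give counterexamples, and for arbitrary $\theta$ in one dimension we prove the estimate with the optimal order $\sqrt M$ in the loss term.
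- We correct and prove the companion estimate for singular perturbations (Du et al. 2024, Theorem 2), using exponentials in place of linear functions.

### Related Works

**Tailored finite point solvers.** The local bases and the single-interface stability estimates are due to Huang (2009). Operator networks built on these bases appear in Li, Du, and Huang (2024), Du et al. (2024) and Xiao et al. (2026). From Du et al. we keep the error equation and the plan of applying stability first to $u$ and then to $e$. Their superposition can also be repaired by the triangle inequality, given single-interface constants that are uniform in the position of the interface. Our simplification lies in the proof of stability.

**Removal of jumps.** Subtracting a function with prescribed jumps is a standard device for interface problems; see Gong, Li, and Li (2008), and Zhuang and Zhang (2026) for a related neural construction. Splitting off the nonconforming part of an error is likewise standard for discontinuous Galerkin methods (Karakashian and Pascal 2003). We apply this device at every mesh node, using the truncated power form of a spline (de Boor 1978).

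**Mesh weights on jumps.** Negative powers of $h$ multiply the jump terms in broken Poincaré inequalities (Brenner 2003) and in error bounds for least-squares methods with local exact solutions (Monk and Wang 1999). The factor $\sqrt M$ below is an instance of the same phenomenon. None of these results is used in our proofs.

## Preliminary

### Interface Problems

Let $\Omega=(0,1)$, let $\Gamma\subset\Omega$ consist of $m\ge1$ points, and let $0<\varepsilon\le1$. For $f\in L^2(\Omega)$, let $u\in H^2(\Omega\setminus\Gamma)$ solve

$$
\begin{cases}
-\varepsilon u''+cu=f\quad\text{in }\Omega\setminus\Gamma,\\
[u]|_\Gamma=g_D,\quad[\varepsilon u']|_\Gamma=g_N,\quad u(0)=u(1)=0.
\end{cases}\tag{2}
$$

Brackets denote the right limit minus the left limit. The coefficient $c\ge0$ has a bounded second derivative on each component of $\Omega\setminus\Gamma$. The main theorem concerns $\varepsilon=1$. As in Du et al., a diffusion coefficient $a(x)$ is reduced to this case by the substitution $y=\int^x 1/a$. A dilation normalizes the interval.

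### Reconstruction and Loss

Take a mesh $0=x_0<\dots<x_M=1$ containing $\Gamma$, with cells $\Delta_j=(x_{j-1},x_j)$. Let $h$ and $h_{\min}$ be the largest and smallest cell lengths, and let $V$ be the space of functions that are $H^2$ on each cell. Derivatives are always taken cell by cell. We write $[v]_i$ for the jump at $x_i$ and $\|\cdot\|$ for the $L^2(\Omega)$ norm, and set

$$
\|v\|^*_{2,\Omega}=\big(\|v\|^2+\|v'\|^2+\|v''\|^2\big)^{1/2}.
$$

The method replaces $c$ by a piecewise linear $c_h$. We fix constants $\kappa$ and $K\ge2$ such that

$$
|c-c_h|\le\kappa h^2,\qquad 0\le c\le K,\qquad -2\le c_h\le K. \tag{3}
$$

The cellwise interpolant satisfies (3) on every mesh. Any other second-order approximation does so once $\kappa h^2\le2$.

The network predicts $2M$ coefficients. On each cell, $u_\theta$ is a fixed particular solution plus the predicted combination of two independent homogeneous solutions of

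$$
-\varepsilon u_\theta''+c_hu_\theta=f. \tag{4}
$$

The residuals are the two boundary values of $u_\theta$ and the deviations of $[u_\theta]_i$ and $[u_\theta']_i$ from their prescribed values. The prescribed values are $g_D$ and $g_N/\varepsilon$ on $\Gamma$, and zero at other nodes. Since these are the jumps of $u$, the loss is

$$
\mathcal L_0(\theta)=e(0)^2+e(1)^2+\sum_{i=1}^{M-1}\big([e]_i^2+[e']_i^2\big). \tag{5}
$$

Training uses $\gamma_C\mathcal L_C+\gamma_B\mathcal L_B+\gamma_J\mathcal L_J$, in which the continuity, boundary and interface terms of (5) receive positive weights.

## Methods

**Total mismatch.** For $v\in V$, define

$$
J(v)=|v(0)|+|v(1)|+\sum_{i=1}^{M-1}\big(|[v]_i|+|[v']_i|\big).
$$

This sum has $2M$ terms, so the Cauchy–Schwarz inequality gives

$$
J(e)\le\sqrt{2M\mathcal L_0(\theta)}. \tag{6}
$$

**Linear lifting.** We accumulate the jumps of $v$ from the left and then adjust the endpoint values:

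$$
\begin{aligned}
s(x)&=\sum_{0<x_i<x}\big([v]_i+(x-x_i)[v']_i\big),\\
\ell(x)&=s(x)-xs(1)+(1-x)v(0)+xv(1).
\end{aligned}\tag{7}
$$

Both $|s|$ and $|s'|$ are at most $\sum_i(|[v]_i|+|[v']_i|)$. The function $\ell$ is linear on each cell and has the same boundary values, jumps and derivative jumps as $v$. Hence

$$
\ell''=0,\qquad |\ell|,\,|\ell'|\le2J(v),\qquad v-\ell\in H^2(\Omega)\cap H_0^1(\Omega). \tag{8}
$$

## Theoretical Results

We first take $\varepsilon=1$ and then track the dependence on $\varepsilon$. Complete proofs are in the Appendix.

### Convergence of PI-TFPONet

**Theorem 1.** *Let $\varepsilon=1$ and assume (3). For every mesh and every $\theta$,*

$$
\|e\|^*_{2,\Omega}\le Ch^2D+CJ(e)\le Ch^2D+C\sqrt{2M\mathcal L_0(\theta)}, \tag{9}
$$

*where $C$ depends only on $K$, $\kappa$ and $m$.*

**Proof sketch.** Testing with $v-\ell$ bounds any $v\in V$ by its equation residual and $J(v)$. For $v=u$ this gives $\|u\|\le CD$. For $v=e$, whose equation residual is $(c-c_h)u$, it gives (9).

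**Corollary 1.** *In the setting of Theorem 1, estimate (1) holds with $C$ independent of $h$, $f$, $g_D$ and $g_N$ in each of the following cases.*

*(a) The predicted coefficients minimize the loss over $\mathbb R^{2M}$ or, more generally, $M\mathcal L_0(\theta)\le h^4D^2$.*

*(b) The parameter $\theta$ is arbitrary, and $\mathcal L_0$ is replaced by the training loss with $\gamma_C,\gamma_B,\gamma_J\ge M$.*

### Convergence for Singular Perturbation Interface Problems

For small $\varepsilon$ we use the energy norm of Du et al.,

$$
\|v\|^*_{\varepsilon,\Omega}=\big(\varepsilon\|v'\|^2+(1+\varepsilon)\|v\|^2\big)^{1/2}.
$$

We also assume that the reaction coefficient is bounded away from zero. This is the usual hypothesis for such problems, although Du et al. do not state it.

**Theorem 2.** *Assume (3) and $c,c_h\ge c_0>0$. Put $\Lambda=\min\{M\sqrt\varepsilon,\ \sqrt\varepsilon+\varepsilon/h_{\min}\}$. For every $0<\varepsilon\le1$, every mesh and every $\theta$,*

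$$
\|e\|^*_{\varepsilon,\Omega}\le Ch^2\big(\|f\|+\varepsilon^{1/4}\|g_D\|_{\infty,\Gamma}+\varepsilon^{-1/4}\|g_N\|_{\infty,\Gamma}\big)+C\sqrt{\Lambda\mathcal L_0(\theta)}, \tag{10}
$$

*where $C$ depends only on $c_0$, $K$, $\kappa$ and $m$.*

**Remark.** Theorem 2 of Du et al. bounds this norm by the right side of (1), uniformly in $\varepsilon$. Estimate (10) gives that bound when $\varepsilon\le h_{\min}$ and $g_N=0$. The next section shows that neither restriction can simply be dropped.

## Sharpness Results

### One-Dimensional Settings

**1D smooth.** Take $\varepsilon=1$, $c=c_h=0$, $\Gamma=\{1/2\}$ and zero data, so that $u=0$ and $D=0$. On the uniform mesh with $M$ even, let

$$
u_\theta(x)=\frac{j-1}{M-1}-x\qquad(x\in\Delta_j).
$$

A network produces these coefficients through the bias of its output layer. The boundary values and derivative jumps vanish, and every value jump is $1/(M-1)$. Thus $\mathcal L_0=1/(M-1)\to0$, while $\|e'\|=1$. This contradicts (1).

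The obstruction occurs for all data and on every mesh. The proof of Corollary 1 shows that the residuals can be prescribed freely. Choose $[e]_i=t>0$ for all $i$, with the other residuals zero. Then

$$
\mathcal L_0=(M-1)t^2,\qquad \|e'\|\ge\Big|\int_0^1e'\Big|=(M-1)t.
$$

Letting $t\to\infty$ shows that the multiplier of $\sqrt{\mathcal L_0}$ must be at least $\sqrt{M-1}$ in Theorem 1, and at least $\sqrt{\varepsilon(M-1)}$ in Theorem 2.

**1D singular.** The factor $\varepsilon^{-1/4}$ in (10) is needed even at zero loss. Take a uniform mesh with $M\ge4$ even, and set

$$
\varepsilon=h^2,\quad c=1+x^2,\quad\Gamma=\{1/2\},\quad f=0,\quad g_D=0,\quad g_N=-1.
$$

Let $c_h$ interpolate $c$, and choose the coefficients with zero loss. Let $\bar u$ solve (2) with $c$ replaced by $2$. It is symmetric about $1/2$, and

$$
\bar u(x)=\frac{\sinh(k(1-x))}{2\sqrt2\,h\cosh(k/2)}\quad\text{for }x\ge\tfrac12,\qquad k=\frac{\sqrt2}{h}.
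$$

The difference $z=u-\bar u\in H^2\cap H^1_0$ satisfies $-\varepsilon z''+cz=(2-c)\bar u\ge0$, so $z\ge0$ by the maximum principle. Hence $u\ge c_1/h$ on $I=(\frac12,\frac12+h)$, with an absolute constant $c_1>0$.

On $I$ we have $c_h-c=h^2\psi$, where $\psi=(x-\frac12)(\frac12+h-x)/h^2$. Testing $-\varepsilon e''+c_he=(c-c_h)u$ with $\psi$ gives

$$
\frac{c_1h^2}{30}\le h^2\int_I\psi^2u=\Big|\int_I(\varepsilon e'\psi'+c_he\psi)\Big|\le Ch^{1/2}\|e\|^*_{\varepsilon,\Omega}.
$$

The error is therefore at least a constant times $h^{3/2}=h^2\varepsilon^{-1/4}$.

### Two-Dimensional Settings

In two dimensions, Du et al. replace $c$ and $f$ on each cell by constants $\mu_j^2$ and $F_j$. The reconstruction is $F_j/\mu_j^2$ plus a combination of $\exp(\pm\mu_jx)$ and $\exp(\pm\mu_jy)$.

**Zero loss.** Divide the unit square into $n\times n$ squares of side $h=1/n$, with $n$ even. Take $c=1$, $\Gamma=\{x=1/2\}$, $g_D=g_N=0$ and

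$$
u=\sin(2\pi nx)\sin(2\pi ny),\qquad f=(1+8\pi^2n^2)u.
$$

Then $F_j=0$, whether it is computed as a cell average or from values at the center or vertices. Zero coefficients give $u_\theta=0$ and zero loss. However, $f=u-u_{xx}-u_{yy}$ implies $\|e\|^*_{2,\Omega}\ge\|f\|/\sqrt3$. This contradicts (1) for large $n$, whatever weight is placed on the loss.

**Fixed data.** Every reconstruction has $\partial_x\partial_yu_\theta=0$ on each cell. Thus $\|e\|^*_{2,\Omega}\ge\|u_{xy}\|$ for all meshes and all $\theta$. Unless $u_{xy}=0$, this basis cannot converge in the piecewise $H^2$ norm.

## Conclusion

The one-dimensional error estimate for PI-TFPONet follows from subtracting a linear spline and integrating by parts once. The argument controls the error by the sum of the absolute residuals. Passing to the sum of their squares costs a factor of order $\sqrt M$, which is unavoidable and can be offset by penalty weights of order $M$. A two-dimensional convergence theorem requires a weaker norm or a richer basis, and we do not prove one here.

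## Appendix: Additional Theoretical Results

### Stability Estimate for the Interface Problem

**Lemma 1.** *Let $K\ge2$, and let $q$ be measurable with $-2\le q\le K$. For $v\in V$ and $r=-v''+qv$,*

$$
\|v\|^*_{2,\Omega}\le C_K\big(\|r\|+J(v)\big),\qquad C_K=2(K+1)(K+2).
$$

*Proof.* Let $w=v-\ell$, with $\ell$ from (7). By (8), $w\in H^2\cap H_0^1$ and $-w''+qw=r-q\ell$. Since $w$ vanishes at both endpoints, $|w|\le\frac12\int_0^1|w'|\le\frac12\|w'\|$. Multiplying the equation by $w$ and integrating by parts gives

$$
\tfrac12\|w'\|^2\le\int_0^1(w'^2+qw^2)=\int_0^1(r-q\ell)w\le\tfrac12\|r-q\ell\|\,\|w'\|.
$$

Thus $\|w\|\le\|w'\|\le\|r\|+2KJ(v)$. Adding $\ell$ back shows that $\|v\|$ and $\|v'\|$ are each at most $\|r\|+2(K+1)J(v)$. Finally, $\|v''\|\le\|r\|+K\|v\|$. The sum of these three bounds gives the claim. ∎

### Proof of Theorem 1

The boundary and jump conditions in (2) give $\|f\|+J(u)\le mD$. Lemma 1 with $q=c$ therefore yields $\|u\|\le C_KmD$. Subtracting (2) from (4), we have on each cell

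$$
-\varepsilon e''+c_he=(c-c_h)u. \tag{11}
$$

Here $\varepsilon=1$, so Lemma 1 with $q=c_h$ gives

$$
\|e\|^*_{2,\Omega}\le C_K^2\,m\kappa\,h^2D+C_KJ(e).
$$

The second inequality in (9) follows from (6). ∎

### Proof of Corollary 1

The map from the $2M$ coefficients to the $2M$ residuals is affine. If two coefficient vectors have the same residuals, the difference $v$ of their reconstructions satisfies $-v''+c_hv=0$ and $J(v)=0$. Lemma 1 gives $v=0$. The map is therefore injective, and hence bijective. In the setting of Theorem 2, the same conclusion follows from Lemma 2 below.

In particular, the minimum of the loss is zero. Case (a) now follows from (9). So does case (b), because the weighted loss is at least $M\mathcal L_0$. ∎

### Stability Estimate for the Singular Perturbation Interface Problem

Put $\delta=\sqrt\varepsilon$ and $E_i(x)=\exp(-|x-x_i|/\delta)$. For $v\in V$, define

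$$
B_v=\sum_{i=0}^Md_iE_i,\qquad d_0=|v(0)|,\quad d_M=|v(1)|,\quad d_i=|[v]_i|+\delta|[v']_i|\quad(0<i<M).
$$

**Lemma 2.** *Let $0<\varepsilon\le1$, and let $q$ be measurable with $0<c_0\le q\le K$. For $v\in V$ and $r=-\varepsilon v''+qv$,*

$$
\|v\|^*_{\varepsilon,\Omega}\le C\big(\|r\|+\|B_v\|\big),
$$

*where $C$ depends only on $c_0$ and $K$.*

*Proof.* Let $\phi(x)=\sinh(x/\delta)/\sinh(1/\delta)$, and replace (7) by

$$
\begin{aligned}
s(x)&=\frac12\sum_{i=1}^{M-1}\big([v]_i\operatorname{sgn}(x-x_i)-\delta[v']_i\big)E_i(x),\\
\ell(x)&=s(x)+(v(0)-s(0))\phi(1-x)+(v(1)-s(1))\phi(x).
\end{aligned}
$$

Again $\ell$ has the boundary values, jumps and derivative jumps of $v$. It now satisfies $\varepsilon\ell''=\ell$ on each cell.

We have $|s|,\delta|s'|\le B_v$ and $|v(1)-s(1)|\le B_v(1)$. Since $\delta\le1$, we also have $0\le\phi\le\delta\phi'\le3E_M$. The triangle inequality in the exponents gives $B_v(1)E_M(x)\le B_v(x)$. These bounds and their mirror images at $0$ yield

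$$
|\ell|,\ \delta|\ell'|\le7B_v.
$$

The function $w=v-\ell\in H^2\cap H_0^1$ solves $-\varepsilon w''+qw=g$, where $g=r+(1-q)\ell$. Testing with $w$ gives

$$
\varepsilon\|w'\|^2+c_0\|w\|^2\le\|g\|\,\|w\|.
$$

Hence $\|w\|\le\|g\|/c_0$ and $\delta\|w'\|\le\|g\|/\sqrt{c_0}$. Adding $\ell$ back proves the lemma. ∎

### Proof of Theorem 2

For $v=u$, we have $d_i=|g_D(x_i)|+|g_N(x_i)|/\delta$ on $\Gamma$ and $d_i=0$ elsewhere. Since $\|E_i\|\le\sqrt\delta$, Lemma 2 with $q=c$ gives

$$
\|u\|\le C\big(\|f\|+\varepsilon^{1/4}\|g_D\|_{\infty,\Gamma}+\varepsilon^{-1/4}\|g_N\|_{\infty,\Gamma}\big). \tag{12}
$$

For $v=e$, we have $\sum_id_i^2\le2\mathcal L_0$. Bounding each $E_i$ by $1$, or summing a geometric series on each side of $x$, gives

$$
\sum_{i=0}^ME_i(x)\le2\min\{M,\ 1+\delta/h_{\min}\}=\frac{2\Lambda}{\delta}.
$$

By Cauchy–Schwarz, $B_e^2\le(\sum_iE_i)(\sum_id_i^2E_i)$. Since $\int_0^1E_i\le2\delta$, it follows that $\|B_e\|^2\le8\Lambda\mathcal L_0$. Applying Lemma 2 to (11) with $q=c_h$, we obtain

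$$
\|e\|^*_{\varepsilon,\Omega}\le C\big(\kappa h^2\|u\|+\sqrt{8\Lambda\mathcal L_0}\big).
$$

Inserting (12) proves (10). ∎
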